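# On Depth-Based Scale Curves: Weak Convergence and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Serfling obtained a Brownian bridge limit for a modified sample scale curve, built from minimum volume ellipsoids, at a fixed elliptical distribution. We treat the unmodified, depth-based curve and let the dimension $d$ grow with the sample size $n$. For regular elliptical distributions with $d^2=o(n)$, and affine invariant depths satisfying a stability condition, we find a necessary and sufficient condition for the bridge limit. For normal data and projection depth based on trimmed location and scale, the condition is $d^3=o(n)$. With the median and MAD, $d^3\log^2n=o(n)$ suffices. The modified curve requires $d^7=o(n)$. In fixed dimension we drop elliptical symmetry: for continuous positive densities with jointly continuous marginal densities, the halfspace and projection scale curves have explicit Gaussian limits, which need not be the bridge.

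## 1. Introduction and Preliminaries

A depth function organizes $\mathbb R^d$ into nested central regions. The *scale curve* of Liu, Parelius and Singh [9] describes dispersion by the volume of the region having probability $p$. Confidence bands for this curve require a limit theorem for its sample version.

Einmahl and Mason [6] and Polonik [11] studied minimal volumes over a nonrandom class of sets, and Serfling [12] applied this theory to population depth regions. Wang and Serfling [15, Theorem 3.3] obtained a studentized Brownian bridge limit for elliptical distributions, after replacing the sample depth regions by minimum volume ellipsoids. For the depth regions themselves they gave a heuristic argument. Wang [14] later established strong and weak convergence for generalized spread processes, which include the scale curve. Related limit theorems for depth regions are due to Nolan [10] and Zuo [17]. All these results keep the dimension fixed.

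Our main result, Theorem 3.1, determines how fast the dimension may grow for the unmodified curve. It applies to regular elliptical distributions and stable depth functions, as defined in Section 3. Theorem 3.2 shows that the curve of [15] fails much earlier. Assuming $d^2=o(n)$, the two theorems give the following conditions for the bridge limit.

| Sample regions | Normal | Multivariate $t$, fixed degrees of freedom |
|---|---|---|
| Projection depth, trimmed location and scale | if and only if $d^3=o(n)$ | always |
| Projection depth, median and MAD | if $d^3\log^2n=o(n)$ | if $d^2\log^2n=o(n)$ |
| Minimum volume ellipsoids | only if $d^7=o(n)$ | only if $d^6=o(n)$ |

Section 2 treats a fixed distribution without symmetry. In view of [14], we do not claim weak convergence in fixed dimension as new in itself. The purpose there is to obtain the limit without smoothness of the contours, and to decide when it is the bridge. Section 3 treats growing dimension, and Section 4 contains complements.

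**Formulation of the processes.** Let $X_1,\dots,X_n$ be a sample from $F$, with density $f$ on $\mathbb R^d$, $d\ge2$, and empirical distribution $F_n$. Let $C(p)$ be the central region of probability $p$. Write $V(p)$ for its volume, $v=V'$, and $G=V^{-1}$. Let $V_n(p)$ be the volume of the smallest sample central region $C_n(p)$ with $F_n(C_n(p))\ge p$. For fixed $0<a<b<1$ we study
$$Z_n(p)=n^{1/2}\,v(p)^{-1}\bigl(V_n(p)-V(p)\bigr),\qquad a\le p\le b .$$
The modified curve $V_n^*(p)$ is the infimum of the volumes of ellipsoids $E$ with $F_n(E)\ge p$. Its process is denoted by $Z_n^*$.

The process $\alpha_n(p)=n^{1/2}(F_n-F)(C(p))$ is a uniform empirical process. It is therefore asymptotically equicontinuous and converges to a Brownian bridge $B$, however $F$ depends on $n$. The symbol $\Rightarrow$ denotes weak convergence in the supremum norm. We write $\mathbb S$ for the unit sphere, $du$ for its uniform probability measure, and $\|\cdot\|_r$ for the $L^r(du)$ norm.

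**Two sources of error.** Define the *deficit* of a set $E$ by $\delta(E)=G(\operatorname{vol}E)-F(E)$. Then
$$G(V_n(p))-p=\{F(C_n(p))-p\}+\delta(C_n(p)).\tag{1.1}$$
The first term produces the bridge, provided that using the same data to build the region and to count points does little harm. The second term reflects the error in the shape of the region. It is responsible both for the additional Gaussian term in Section 2 and for the critical dimension in Section 3.

## 2. Scale curves in fixed dimension

In Section 2.1 we derive the limit for a fixed $F$. In Section 2.2 we compare it with the bridge.

### 2.1. Uniform weak convergence

For a function $\psi$ on $\mathbb S$, put $W(\psi)=\{x:u'x\le\psi(u)\text{ for all }u\in\mathbb S\}$.

**Conditions W.** The population and sample central regions are $C_t=W(\psi_t)$ and $C_{n,t}=W(\psi_{n,t})$, increasing in $t$. There is a compact interval $\mathcal T$ over which $F(C_t)$ runs from below $a$ to above $b$, and on which:

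(i) $f$ is continuous and positive, and each $C_t$ has nonempty interior;

(ii) $\psi$ and $\dot\psi=\partial\psi/\partial t$ are continuous on $\mathbb S\times\mathcal T$, and $\dot\psi>0$;

(iii) $\xi_n=n^{1/2}(\psi_n-\psi)$ satisfies $(\xi_n,\alpha_n)\Rightarrow(\xi,\alpha)$, a Gaussian process with continuous paths.

For halfspace depth, $\psi_t(u)$ is the $t$th quantile of $u'X$. For projection depth it is $\operatorname{Med}(u'X)+t\operatorname{MAD}(u'X)$. Suppose that $f$ is continuous and positive and that the density $f_u(z)$ of $u'X$ is jointly continuous. Then both depths satisfy Conditions W, because halfspaces and slabs are Donsker classes and the usual quantile expansions hold uniformly in $u$. Mahalanobis depth satisfies them if $f$ is continuous and positive with finite fourth moments.

Place the origin inside the smallest $C_t$, so that $\psi>0$. Let $\nu$ be the outer unit normal, defined almost everywhere on $\partial C_t$, and put
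$$\Lambda_t(\varphi,\chi)=\int_{\partial C_t}\varphi(x)\,\chi_t(\nu(x))\,d\mathcal H^{d-1}(x).$$
We need a uniform version of Aleksandrov's variational lemma. The proof by radial functions follows Huang, Lutwak, Yang and Zhang [8].

**Lemma 2.1.** *Under Conditions W, let $\varphi$ be continuous on $\mathbb R^d$ and $\chi$ continuous on $\mathbb S\times\mathcal T$. Then $\Lambda_t(\varphi,\chi)$ is continuous in $t$ and, uniformly in $t$,*
$$\int_{W(\psi_t+\varepsilon\chi_t)}\varphi-\int_{C_t}\varphi=\varepsilon\Lambda_t(\varphi,\chi)+o(\varepsilon).$$

PROOF. The radial function of $C_t$ is $\rho(w)=\min\{\psi_t(u)/u'w:u'w>0\}$. Any minimizer is an outer normal at $\rho(w)w$. For almost every $w$ it is therefore unique and equal to $\nu$.

Fix such a $w$ and let $t_\varepsilon\to t$. The minimizers for $\psi_{t_\varepsilon}$ and for $\psi_{t_\varepsilon}+\varepsilon\chi_{t_\varepsilon}$ both tend to $\nu$, and all minimizers have $u'w$ bounded away from zero. Evaluate each of the two minima at the minimizer of the other. This shows that the difference of the radial functions, divided by $\varepsilon$, is bounded and tends to $\chi_t(\nu)/\nu'w$.

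Dominated convergence in polar coordinates gives the derivative $\Lambda_t(\varphi,\chi)$. The same convergence of minimizers gives $\Lambda_{t_\varepsilon}\to\Lambda_t$. Since $t_\varepsilon\to t$ was arbitrary, the expansion is uniform. □

By the lemma and the monotonicity of $W$, the functions $\operatorname{vol}C_t$ and $F(C_t)$ are continuously differentiable with positive derivatives. Defining $t(p)$ by $F(C_{t(p)})=p$, we obtain
$$1/v(p)=\Lambda_{t(p)}(f,\dot\psi)/\Lambda_{t(p)}(1,\dot\psi).\tag{2.1}$$

**Theorem 2.1 (Fixed dimension).** *Under Conditions W, $Z_n\Rightarrow Z$, where*
$$Z(p)=-\alpha(p)+\int_{\partial C(p)}\Bigl(\frac1{v(p)}-f(x)\Bigr)\,\xi_{t(p)}(\nu(x))\,d\mathcal H^{d-1}(x).\tag{2.2}$$

PROOF. Fix $\varepsilon>0$. By W(iii), there are finitely many continuous functions $\chi^j$ such that, for large $n$, with probability at least $1-\varepsilon$, $\xi_n$ is uniformly within $\varepsilon$ of one of them. On this event $C_{n,t}$ lies between the nonrandom sets
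$$W\bigl(\psi_s+n^{-1/2}(\chi^j_s\pm2\varepsilon)\bigr),$$
where $s$ is the point nearest to $t$ in a grid of mesh $1/n$.

Each of these $O(n)$ sets differs from $C_s$ by a set of probability $O(n^{-1/2})$. By Bernstein's inequality, $F_n-F$ takes the same value on it as on $C_s$, up to a uniform error $O_P(n^{-3/4}\log^{1/2}n)$. Apply Lemma 2.1 to these sets and let $\varepsilon\to0$. Uniformly in $t$,
$$F_n(C_{n,t})=F(C_t)+n^{-1/2}\{\alpha_n(F(C_t))+\Lambda_t(f,\xi_n)\}+o_P(n^{-1/2}),$$
$$\operatorname{vol}C_{n,t}=\operatorname{vol}C_t+n^{-1/2}\Lambda_t(1,\xi_n)+o_P(n^{-1/2}).$$
The coefficients of $n^{-1/2}$ are asymptotically equicontinuous in $t$. Hence the index $\hat t$ of $C_n(p)$ satisfies
$$F(C_{\hat t})=p-n^{-1/2}\{\alpha_n(p)+\Lambda_{t(p)}(f,\xi_n)\}+o_P(n^{-1/2}).$$
Substitution in the volume expansion gives (2.2). □

### 2.2. When the limit is a bridge

**Corollary 2.1.** *(i) Under Conditions W, if $f$ is constant on each $\partial C(p)$, then $Z$ is a Brownian bridge.*

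*(ii) For halfspace depth, with $f$ continuous and positive and $f_u(z)$ jointly continuous, $\operatorname{Var}Z(p)\ge p(1-p)$. If $C(p)$ is strictly convex, equality holds if and only if $f$ is constant on $\partial C(p)$.*

PROOF. Part (i) follows from (2.1) and (2.2).

For (ii), put $t=t(p)$ and $H_u=\{x:u'x>\psi_t(u)\}$. Let $\mathbb G$ be the limit of $n^{1/2}(F_n-F)$. The quantile expansion gives $\xi_t(u)=\dot\psi_t(u)\,\mathbb G(H_u)$. Let $\mu_p$ be the image under $\nu$ of the signed measure $(1/v(p)-f)\,\dot\psi_t(\nu)\,d\mathcal H^{d-1}$ on $\partial C(p)$. Its total mass is zero by (2.1). Then
$$Z(p)=\mathbb G\bigl(N-\mathbf 1_{C(p)}\bigr),\qquad N(x)=\int\mathbf 1_{H_u}(x)\,\mu_p(du).$$
The function $N$ vanishes on $C(p)$. It has mean zero because all $H_u$ have the same probability. Thus
$$\operatorname{Var}Z(p)=p(1-p)+\int N^2\,dF.$$

Let $\tilde\mu$ be the image of $\mu_p$ under the injective map $u\mapsto u/\psi_t(u)$. Then $N(x)=\tilde\mu\{z:z'x>1\}$. If $N=0$ almost everywhere, almost all one-dimensional projections of $\tilde\mu$ vanish, since its total mass is zero. Its Fourier transform then vanishes, so $\mu_p=0$. For strictly convex $C(p)$ the map $\nu$ is injective, and $\mu_p=0$ means $f=1/v(p)$ on $\partial C(p)$. □

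For example, let $X$ have independent, identically distributed symmetric stable coordinates of index $\beta\in(1,2)$. The halfspace regions are strictly convex balls of the norm dual to $\ell_\beta$ (see Chen and Tyler [5]). At distance $r$, the density has order $r^{-1-\beta}$ on an axis and $r^{-d(1+\beta)}$ on the diagonal. Hence $\operatorname{Var}Z(p)>p(1-p)$ for all $p$ near $1$. The bridge suggested by the heuristic in [15, Section 4] is therefore not the limit in general.

## 3. The case of growing dimension

Now $d$ and $F$ may depend on $n$. Section 3.1 gives the assumptions on $F$ and bounds for the deficit. Section 3.2 analyzes the two terms of (1.1) for stable depths, and Section 3.3 proves the main theorem. Projection depth is treated in Section 3.4 and the modified curve in Section 3.5.

### 3.1. Elliptical distributions and the deficit

**Conditions A.** The density is $f(x)=|\Sigma|^{-1/2}h((x-\mu)'\Sigma^{-1}(x-\mu))$, with $h$ positive, continuous and strictly decreasing. The depth is affine invariant, and its population central regions are the ellipsoids bounded by the contours of $f$.

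By invariance we take $\mu=0$ and $\Sigma=I$, so that $C(p)$ is a ball. Its squared radius is denoted by $s_p$. Since $v(p)=1/h(s_p)$, the function $V$ is convex. Define
$$g(p)=\frac{V(p)}{v(p)}\le1,\qquad \lambda(p)=\frac{V(p)v'(p)}{v(p)^2}=-\frac{2s_ph'(s_p)}{d\,h(s_p)}.$$

**Conditions B.** The function $h$ is continuously differentiable on $(0,\infty)$. There are a constant $K$ and a compact interval $J\subset(0,1)$, independent of $n$, such that the interior of $J$ contains $[a,b]$ and $[0.01,0.99]$. With $\gamma=\min_Jg$:

(i) $g\le K\gamma$ on $(0,1)$, and $(Kd)^{-1}\le\gamma\le Kd^{-1/K}$;

(ii) $K^{-1}\le\lambda\le K$ on $J$, and $\int_0^1\lambda(p)^2dp\le K$.

Here $g(p)$ is $2/d$ times the density of $\log|X|^2$ at its $p$th quantile. Normal distributions satisfy Conditions B with $\lambda=s_p/d$ and $\gamma\asymp d^{-1/2}$. The $t$ distributions with a fixed number $k$ of degrees of freedom satisfy them with $\lambda=(1+k/d)s_p/(k+s_p)$ and $\gamma\asymp d^{-1}$.

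Below, $c$ and $M$ denote positive constants independent of $n$, which may change from line to line. Fix a compact interval $J_0$ in the interior of $J$ whose own interior contains $[a,b]$.

Let $Y(x)$ be the logarithm of the volume of the ball of radius $|x|$. Then $Y(X)$ is independent of $X/|X|$ and has distribution function $\Gamma(y)=G(e^y)$. A star-shaped set $E=\{x:Y(x)\le y_E(x/|x|)\}$ is described by its *profile* $y_E$. Since $\Gamma'=g(\Gamma)\le K\gamma$,
$$\operatorname{vol}E=\int e^{y_E}du,\quad F(E)=\int\Gamma(y_E)\,du,\quad F(E\triangle E')\le K\gamma\|y_E-y_{E'}\|_1.\tag{3.1}$$
Because $\Gamma'\le1$, if $\Gamma(y)\in J_0$ then $\Gamma$ stays in $J$ on a neighborhood of $y$ of fixed size. There $\Gamma''=(1-\lambda(\Gamma))\Gamma'$ is $O(\gamma)$. Combining this with the global Lipschitz bound gives
$$|\Gamma(y+\eta)-\Gamma(y)-\Gamma'(y)\eta|\le M\gamma\eta^2\qquad(\Gamma(y)\in J_0,\ \eta\in\mathbb R).\tag{3.2}$$
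Also $(\log v)'=\lambda/g\le K/\gamma$ on $J$. Hence, uniformly for $p\in J_0$,
$$V(p+x)-V(p)=v(p)\,x\,(1+o(1))\qquad\text{if }x=o(\gamma).\tag{3.3}$$

**Lemma 3.1.** *Assume Conditions A and B.*

*(i) If $E$ has profile $y_0+\eta$, where $\int\eta\,du=0$ and $\Gamma(y_0)\in J_0$, then $0\le\delta(E)\le M\gamma\int\eta^2e^{|\eta|}du$.*

*(ii) If $\operatorname{vol}E=V(p)$ with $p\in J_0$, and $m=\operatorname{vol}(E\setminus C(p))/V(p)$, then*
$$\delta(E)\ge c\gamma m^2,\qquad F(E\triangle C(p))\le\delta(E)+M\sqrt{\gamma\delta(E)}.$$

PROOF. (i) Centered balls maximize probability at given volume, so $\delta\ge0$. We have
$$0\le\log\operatorname{vol}E-y_0\le\int(e^\eta-1-\eta)\,du,$$
and (3.2) gives $|F(E)-\Gamma(y_0)|\le M\gamma\|\eta\|_2^2$. The bound follows since $\Gamma'\le K\gamma$.

(ii) Write $V=V(p)$. Since $f$ decreases along rays,
$$F(C(p)\setminus E)\ge G(V)-G(V-mV),\qquad F(E\setminus C(p))\le G(V+mV)-G(V)\le g(p)m.$$
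Thus $\delta(E)\ge2G(V)-G(V-mV)-G(V+mV)$. The right side increases with $m\in[0,1]$. It is at least $c\gamma m^2$ for small $m$, because $x^2G''(x)=-(\lambda g)(G(x))\le-c\gamma$ when $G(x)\in J$. This proves the first bound. The second follows from $F(E\triangle C(p))=\delta(E)+2F(E\setminus C(p))$. □

### 3.2. Stable depth functions

Write $C(t;\mathbf x)$ for the central regions of a sample $\mathbf x$. They increase with an index $t$ that labels the depth level. Let $j(\mathbf x,\mathbf x')$ be the number of positions at which two samples differ.

**Conditions S.** There are numbers $\ell=\ell_n\ge1$ and rotation invariant Borel sets $\mathcal G_n$ of samples, with $P(\mathcal G_n)\to1$, such that the following hold for $\mathbf x,\mathbf x'\in\mathcal G_n$ and $t,t'\in[0,1]$.

(i) $C(t;\mathbf x)$ is a convex body with $0$ in its interior, $C(0;\mathbf x)\subset C(\min J)$, and $C(1;\mathbf x)\supset C(\max J)$.

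(ii) $C(t;\mathbf x)\subset\exp\{K(|t-t'|+(j(\mathbf x,\mathbf x')+\ell)/n)\}\,C(t';\mathbf x')$.

(iii) For the random sample $\mathbf X$, each $C(t;\mathbf X)$ lies between two multiples of $C(0;\mathbf X)$ whose ratio is $1+O_P(n^{-1/2})$, uniformly in $t$.

Condition (ii) says that one observation has influence of order $1/n$, apart from a slack $\ell/n$. No linear expansion of the depth and no entropy bound for its regions is assumed.

The next proof adapts the dyadic decomposition used for stable learning algorithms by Bousquet, Klochkov and Zhivotovskiy [3], following Feldman and Vondrák [7]. For the inequalities of McDiarmid, Bernstein and Sudakov, see [2].

**Lemma 3.2.** *Assume Conditions A, B and S, with $d^2=o(n)$ and $\ell=O(n^{1/2})$. Put*
$$e_n=(\gamma d\log n/n)^{2/3}+\gamma d\ell/n.$$
*Then, uniformly in $p\in[a,b]$,*
$$F(C_n(p))=p-n^{-1/2}\alpha_n(p)+O_P(e_n)+o_P(n^{-1/2}).$$

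PROOF. *Step 1: a Lipschitz substitute for the profile.* Let $y(u,t;\mathbf x)$ be the profile of $C(t;\mathbf x)$. For every sample $\mathbf x$, define the McShane extension
$$\hat y(u,t;\mathbf x)=\inf_{\mathbf x'\in\mathcal G_n}\{y(u,t;\mathbf x')+Kd\,j(\mathbf x,\mathbf x')/n\}.$$
It is bounded and universally measurable. Changing one observation changes it by at most $Kd/n$. By S(ii), $|\hat y-y|\le Kd\ell/n$ on $\mathcal G_n$. By rotation invariance, $\bar y(t)=E\hat y(u,t;\mathbf X)$ does not depend on $u$.

*Step 2: resampling a block.* Fix $t$ in the grid $\{0,1/n,\dots,1\}$, and let $\mathbf X'$ be an independent sample. For $I\subset[n]=\{1,\dots,n\}$, let $\hat y_I(u)$ be $\hat y(u,t;\cdot)$ computed after replacing $X_i$ by $X_i'$ for $i\in I$. Put $U_i=X_i/|X_i|$ and
$$s(m)=M_0\,d\sqrt{m\log n}/n.$$

Let $I\subset I'$ with $|I'|\le m$, and condition on the variables with indices outside $I'$. Then $\hat y_I(u)-\hat y_{I'}(u)$ has mean zero and depends on at most $2m$ variables. By McDiarmid's inequality it is subgaussian with scale $Md\sqrt m/n$. Its $L^1(du)$ norm therefore has mean at most $Md\sqrt m/n$, and McDiarmid's inequality applies to this norm as well. The same reasoning applies to $\hat y_{[n]}-\bar y(t)$.

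For large $M_0$, each of the following thus fails with probability at most $n^{-4}$:
$$\|\hat y_I-\hat y_{I'}\|_1\le s(m),\qquad\|\hat y_{[n]}-\bar y(t)\|_1\le s(n),\qquad|\hat y_\emptyset(U_i)-\hat y_{I'}(U_i)|\le s(m)\quad(i\in I').\tag{3.4}$$
For the last bound, first pass from $\emptyset$ to $\{i\}$ at the deterministic cost $Kd/n$. Both $\hat y_{\{i\}}$ and $\hat y_{I'}$ are independent of $U_i$, so the fixed-$u$ estimate then applies. Only $O(n^2)$ such bounds will be used, and we may assume that all of them hold.

*Step 3: removing the dependence within small blocks.* Halve $[n]$ repeatedly, as evenly as possible, until the blocks have size of order
$$m_0=(n/\gamma d)^{2/3}(\log n)^{1/3}.$$
By B(i), $m_0\to\infty$ and $m_0=o(n)$. Moreover,
$$\gamma s(m_0)\asymp(\log n)/m_0\asymp(\gamma d\log n/n)^{2/3}.$$

Let $s=M(s(m_0)+d\ell/n)$ with $M$ large, so that $\gamma s=O(e_n)$. Let $E_I^\pm$ be the set with profile $\hat y_I\pm s$. For the blocks at level $k$ of the partition, put
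$$R_k^\pm=\frac1n\sum_{I}\sum_{i\in I}\bigl(\mathbf 1\{X_i\in E_I^\pm\}-F(E_I^\pm)\bigr).$$

Suppose $\mathbf X\in\mathcal G_n$, let $|t'-t|\le1/n$, and let $I$ be a block at the last level $k_0$. By (3.4) and S(ii), for $i\in I$,
$$\mathbf 1\{X_i\in E_I^-\}\le\mathbf 1\{X_i\in C(t';\mathbf X)\}\le\mathbf 1\{X_i\in E_I^+\}.$$
By (3.1) and (3.4), $|F(E_I^\pm)-F(C(t';\mathbf X))|\le M\gamma s$. Hence
$$R_{k_0}^--Me_n\le(F_n-F)(C(t';\mathbf X))\le R_{k_0}^++Me_n.\tag{3.5}$$

*Step 4: merging blocks.* Let $I$ have parent $I'$, of size $m$. Both $E_I^\pm$ and $E_{I'}^\pm$ are independent of $(X_i)_{i\in I}$. Their symmetric difference has probability at most $K\gamma s(m)$ on the event in (3.4), which for this pair also does not involve $(X_i)_{i\in I}$.

Apply Bernstein's inequality conditionally on all other variables. Except with probability $n^{-4}$, replacing $E_I^\pm$ by $E_{I'}^\pm$ changes the inner sum over $i\in I$ by at most
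$$M\bigl(\sqrt{m\gamma s(m)\log n}+\log n\bigr).$$
There are $O(n/m)$ blocks at this level, so
$$|R_k^\pm-R_{k-1}^\pm|\le M\Bigl(\sqrt{\gamma s(m)\log n/m}+(\log n)/m\Bigr).$$
The right side decreases geometrically as $m$ doubles. The sum over all levels is therefore $O(e_n)$.

At level zero, $E_{[n]}^\pm$ is independent of $\mathbf X$. One more application of Bernstein's inequality, with $m=n$, replaces it by the ball with profile $\bar y(t)\pm s$. Thus
$$R_{k_0}^\pm=n^{-1/2}\alpha_n\bigl(\Gamma(\bar y(t)\pm s)\bigr)+O_P(e_n)$$
uniformly on the grid. The argument of $\alpha_n$ differs from $F(C(t';\mathbf X))$ by $O(\gamma s(n)+e_n)$. This tends to zero by B(i) and $d^2=o(n)$. Equicontinuity of $\alpha_n$ and (3.5) now give, uniformly in $t\in[0,1]$,
$$(F_n-F)(C(t;\mathbf X))=n^{-1/2}\alpha_n\bigl(F(C(t;\mathbf X))\bigr)+O_P(e_n)+o_P(n^{-1/2}).\tag{3.6}$$

*Step 5: inversion.* By S(i), with probability tending to one the index $\hat t$ of $C_n(p)$ lies in $(0,1]$ for all $p\in[a,b]$. The empirical probability of the region is at least $p$ at $\hat t$, and less than $p$ at $(\hat t-1/n)_+$. The $F$-probabilities of these two regions differ by $O(\gamma d\ell/n)$. Applying (3.6) at both indices proves the lemma. □

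The next lemma finds the order of the deficit. Its lower bound is a two-point argument of Le Cam's type, showing that an equivariant region cannot be too close to a ball.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2,*
$$\sup_{a\le p\le b}\delta(C_n(p))=O_P(\gamma d^2/n).$$
*Moreover, there is $c>0$ such that, for each $p\in[a,b]$,*
$$\liminf_n P\{\delta(C_n(p))\ge c\gamma d^2/n\}\ge1/7.$$

PROOF. For each $u$, the variable $\zeta(u)=\hat y(u,0;\mathbf X)-\bar y(0)$ is subgaussian with scale $Md/\sqrt n\to0$. By S(iii) and $\ell=O(n^{1/2})$, the centered profile $\eta$ of $C_n(p)$ satisfies
$$|\eta(u)|\le|\zeta(u)|+\|\zeta\|_1+O_P(d/\sqrt n)$$
uniformly in $u$ and $p$. Fubini's theorem and Markov's inequality give
$$\sup_p\int\eta^2e^{|\eta|}du=O_P(d^2/n).$$
By (3.1) and Lemma 3.2, $\Gamma$ of the mean profile tends to $p$ uniformly in probability. Lemma 3.1(i) yields the upper bound, and also $G(V_n(p))\to p$.

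For the lower bound, let $A_\theta=\operatorname{diag}(e^\theta,e^{-\theta},1,\dots,1)$. The laws of $A_\theta X$ form a group model with constant Fisher information
$$d^2\int(u_1^2-u_2^2)^2du\int_0^1\lambda^2dp\le4K.$$
The square roots of the densities at $0$ and $\theta$ are therefore within $\theta\sqrt K$ in $L^2$. For $\theta=(4Kn)^{-1/2}$, the laws of the samples $\mathbf X$ and $A_\theta\mathbf X$ are within $1/2$ in total variation.

Let $y$ be the profile of $C_n(p)$. It is defined when this set is a convex body with $0$ in its interior. That event is invariant under linear maps and has probability tending to one. Let $\Delta$ be the value of $y$ at the first coordinate vector minus its value at the second. Equivariance gives
$$\Delta(A_\theta\mathbf X)=\Delta(\mathbf X)+2d\theta.$$
If $\pi=P(|\Delta|<d\theta)$, the event $\{d\theta<\Delta<3d\theta\}$ has probability $\pi$ under the second law and at most $1-\pi$ under the first. Hence $\pi\le3/4$.

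By rotation invariance the same conclusion holds for every orthonormal pair of directions. Average over a uniformly random such pair. With probability at least $1/7-o(1)$, at least one eighth of the pairs have profile difference at least $d\theta$ in absolute value. On that event,
$$|y-\log V_n(p)|\ge d\theta/2$$
on a set of directions of measure at least $1/16$.

Apply Lemma 3.1(ii) at the level $G(V_n(p))$. Since $d\theta\to0$, we have
$$m=\tfrac12\|e^{y}/V_n(p)-1\|_1\ge cd\theta,$$
and the lower bound follows. □

### 3.3. Uniform weak convergence and studentization

To studentize we use a difference quotient of Siddiqui's type [13],
$$v_n(p)=n^{1/2}\{V_n(p+n^{-1/2})-V_n(p)\}.$$
Unlike the estimator in [15], it requires no multivariate density estimate.

**Theorem 3.1 (The critical dimension).** *Assume Conditions A, B and S, and $d^2=o(n)$.*

*(i) If $\gamma d(d+\ell)=o(n^{1/2})$, then $Z_n\Rightarrow B$ on $[a,b]$, and also*
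$$n^{1/2}\,v_n(p)^{-1}\bigl(V_n(p)-V(p)\bigr)\Rightarrow B(p),\qquad a\le p\le b.$$

*(ii) If $\ell$ is bounded, then $Z_n\Rightarrow B$ if and only if*
$$\gamma d^2=o(n^{1/2}).\tag{3.7}$$
*Condition (3.7) is necessary even for convergence of $Z_n(p)$ to $B(p)$ at a single $p$.*

PROOF. Put $r_n=n^{-1/2}+\gamma d^2/n$. By B(i), $r_n=o(\gamma)$. We first check that
$$(\gamma d\log n/n)^{2/3}=o(r_n).$$
This is immediate if $d\le n^{1/8}$. Otherwise, use $r_n\ge\gamma^{1/3}d^{2/3}n^{-2/3}$. The ratio is then at most $(\gamma\log^2n)^{1/3}$, which tends to zero by B(i).

Consequently, whenever $\ell=O(n^{1/2})$ and $\gamma d\ell/n=o(r_n)$, equations (1.1) and (3.3) and Lemmas 3.2 and 3.3 give, uniformly in $p$,
$$Z_n(p)=-\alpha_n(p)+n^{1/2}\delta(C_n(p))+o_P\bigl(1+\gamma d^2n^{-1/2}\bigr).\tag{3.8}$$

Under the hypothesis of (i), both requirements on $\ell$ hold, since $\gamma d\ge1/K$. Lemma 3.3 then gives $Z_n=-\alpha_n+o_P(1)$. This also holds on a slightly larger interval. Equicontinuity of $\alpha_n$, together with (3.3) and $(\log v)'\le K/\gamma$, gives $v_n/v\to1$ uniformly in probability. This proves (i) and the sufficiency in (ii).

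For necessity, suppose that $\gamma d^2n^{-1/2}\to\tau\in(0,\infty]$ along a subsequence. Then $d\to\infty$, so $\ell=o(d)$ and (3.8) applies. If $\tau=\infty$, Lemma 3.3 shows that $Z_n(p)$ is not tight.

If $\tau<\infty$, pass to a further subsequence along which $(-\alpha_n(p),n^{1/2}\delta(C_n(p)))$ converges in law to $(N,D)$. Here $N$ is centered normal, $D\ge0$, and $P(D>0)\ge1/7$. Therefore
$$E\arctan(N+D)>E\arctan N=0.$$
The limit $N+D$ of $Z_n(p)$ is not centered normal. □

### 3.4. Projection depth

Projection depth (Zuo [16]) has sample regions $W(\mu_n+r\sigma_n)$, $r>0$. Here $\mu_n(u)$ and $\sigma_n(u)$ are location and scale statistics of the projections $u'X_i$. The usual choice is the median and MAD. With $Q_u$ the sample quantile function of the projections, the *trimmed* choice is
$$\mu_n(u)=2\int_{1/4}^{3/4}Q_u,\qquad\sigma_n(u)=2\int_{1/2}^{3/4}Q_u-2\int_{1/4}^{1/2}Q_u.$$

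We use two Vapnik–Chervonenkis inequalities (see [1]). For a class of sets of VC dimension at most $k$, $E\sup|F_n-F|\le M\sqrt{k/n}$. Also, with probability tending to one, every $E$ in the class satisfies
$$|F_n(E)-F(E)|\le M\bigl(\sqrt{LF(E)}+L\bigr),\qquad L=k\log n/n.\tag{3.9}$$

**Lemma 3.4.** *Under Conditions A and B with $d^2=o(n)$, projection depth satisfies Conditions S, after enlarging $K$. One may take $\ell=1$ for the trimmed choice and $\ell=d\log n$ for the median and MAD.*

PROOF. Rescale so that $|X|$ has median $\sqrt d$. The logarithm of the radius of $C(p)$ has derivative $1/(dg)\le K$ on $J$. These radii therefore lie between $c\sqrt d$ and $M\sqrt d$.

Let $z_q$ be the $q$th quantile of $u'X$. This variable is $|X|$ times an independent coordinate of a uniform unit vector. Since $J\supset[0.01,0.99]$, we get $z_{0.55}\ge c$ and $z_{0.95}\le M$. Its density is symmetric and unimodal. Hence the density is at least $c$ on $[z_{0.1},z_{0.9}]$, and $z_{0.9}-z_{0.8}\ge c$.

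Let $\mathcal G_n$ be the set of samples satisfying (3.9) for all slabs and halfspaces, with $k=O(d)$. On $\mathcal G_n$, uniformly in $u$ and $q\in[1/8,7/8]$, we have $Q_u(q)=z_q+o(1)$. For both choices, therefore, $\mu_n=o(1)$ and $c\le\sigma_n\le M$. The sample MAD is $z_{0.75}+o(1)$.

Consider two samples in $\mathcal G_n$ that differ in $j\le cn$ points. Their quantile functions bound each other after a shift of $j/n$ in the argument. The trimmed statistics thus differ by at most $Mj/n$.

For the median and MAD, (3.9) shows that every subinterval of $[z_{0.1},z_{0.9}]$ of length $M(j+d\log n)/n$ contains more than $j+2$ projections. The medians therefore differ by at most that length. Moving the center changes a MAD by at most the size of the move. At a fixed center, the same counting argument near $z_{0.75}$ bounds the effect of the $j$ changed points. So the MADs also differ by at most $M(j+d\log n)/n$. For $j>cn$ these bounds follow from boundedness.

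Take $r=\tau\sqrt d$, with $\tau$ in a fixed interval $[\tau_0,\tau_1]$ identified linearly with $[0,1]$. Choosing $\tau_0$ small and $\tau_1$ large gives S(i). The preceding bounds control $\log(\mu_n+r\sigma_n)$ uniformly in $u$. Since $W$ is monotone and homogeneous, S(ii) follows.

Finally, the first VC inequality gives $\sup_u|\mu_n(u)|=O_P(\sqrt{d/n})$. Hence
$$\mu_n+r\sigma_n=r\sigma_n\bigl(1+O_P(n^{-1/2})\bigr)$$
uniformly in $u$ and $\tau$, which gives S(iii). □

Theorem 3.1 and Lemma 3.4 give the first two rows of the table in Section 1.

### 3.5. The modified scale curve

**Theorem 3.2.** *Assume Conditions A and B, and $d^2=o(n)$. Then $Z_n^*\Rightarrow B$ if $\gamma d^4\log^2n=o(n^{1/2})$, and only if $\gamma d^4=o(n^{1/2})$.*

PROOF. Let $H_n(p)$ be the largest empirical probability of an ellipsoid of volume $V(p)$. Then
$$V_n^*(q)<V(p)\ \Longrightarrow\ H_n(p)\ge q\ \Longrightarrow\ V_n^*(q)\le V(p).\tag{3.10}$$

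*Sufficiency.* This part follows the rate arguments for minimum volume sets in [11]. Differences of ellipsoids have VC dimension $O(d^2)$. By (3.9) and Lemma 3.1(ii), with $L=d^2\log n/n$, uniformly on $J_0$,
$$0\le H_n(p)-F_n(C(p))\le\sup_{x\ge0}\Bigl\{M\sqrt{L(x+\sqrt{\gamma x})}+ML-x\Bigr\}\le M\{(\gamma L^2)^{1/3}+L\}$$
with probability tending to one. The last expression is $o(n^{-1/2})$ by the hypothesis and $\gamma d\ge1/K$. Inversion by (3.10) and (3.3) gives $Z_n^*=-\alpha_n+o_P(1)$.

*Necessity.* Fix $p\in(a,b)$. Keeping $F$ fixed, let $e(N)=EH_N(p)-p$ for a sample of size $N$. We claim that
$$e(N)\ge c\gamma\bigl(d^2/(N\gamma)\bigr)^{2/3}\qquad\text{whenever }d^2/(N\gamma)\to0.\tag{3.11}$$

The symmetric traceless matrices form a space of dimension $k\asymp d^2$. In its Frobenius ball of small radius $\varepsilon$, choose $2^k$ matrices $A$ at mutual distances at least $\varepsilon/2$. The ellipsoid $E_A=e^AC(p)$ has volume $V(p)$ and profile $\log V(p)+\eta_A$, where
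$$\eta_A(u)=-\tfrac d2\log(u'e^{-2A}u)=q_A(u)+O(d|Au|^2),\qquad q_A(u)=d\,u'Au.$$
We have $\int q_A\,du=0$ and $\|q_A\|_2^2=2d\|A\|_F^2/(d+2)$. Comparison with Gaussian quadratic forms gives $\|q_A\|_4\le M\|A\|_F$ and $\|d|Au|^2\|_2\le M\|A\|_F^2$. Hölder's inequality then gives $\|q_A\|_1\asymp\|A\|_F$.

By (3.2), $\Gamma(\log V(p)+\eta_A)-p$ differs from $g(p)q_A$ by $O(\gamma\varepsilon^2)$ in $L^1(du)$. Hence
$$p-F(E_A)\le M\gamma\varepsilon^2,\qquad F(E_A\triangle C(p))\le M\gamma\varepsilon,\qquad F(E_A\triangle E_{A'})\ge c\gamma\varepsilon\quad(A\ne A').$$

Let $T_i$ be the centered vector with coordinates $\mathbf 1_{E_A}(X_i)-\mathbf 1_{C(p)}(X_i)$. We compare $\sum_iT_i$ with a Gaussian vector of the same covariance by Lindeberg's method, as in Chatterjee [4]. For $0<\beta\le1$, replace the maximum by $\beta^{-1}\log\sum_Ae^{\beta x_A}$, at a cost of at most $k/\beta$. Then exchange the $T_i$ for Gaussian vectors one at a time.

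Each exchange concerns $\beta^{-1}\log\langle e^{\beta T}\rangle$, where $\langle\cdot\rangle$ is an average over $A$ with weights independent of $T$. The first two Taylor terms have matching expectations. For $0\le z\le1$, the third derivative of $\log\langle e^{zT}\rangle$ is bounded in absolute value by
$$8\langle|T|^3e^{zT}\rangle\langle e^{-zT}\rangle.$$
This has expectation at most $M\gamma\varepsilon$, both for the bounded vector and for its Gaussian counterpart.

Sudakov's inequality bounds the expected Gaussian maximum below by $c\sqrt{Nk\gamma\varepsilon}$. Therefore
$$e(N)\ge c\sqrt{k\gamma\varepsilon/N}-M\gamma\varepsilon^2-k/(N\beta)-M\gamma\varepsilon\beta^2.$$
Take $\varepsilon=c_0(k/(N\gamma))^{1/3}$ with $c_0$ small, and $\beta=\varepsilon^{2/3}$. The last two terms are $O(\gamma\varepsilon^{7/3})$, and (3.11) follows.

By Jensen's inequality applied to subsample averages, $e(N)$ is nonincreasing. Put $w=\gamma\sqrt n$, which tends to infinity, and take $N=\max(n,\lceil wd^2/\gamma\rceil)$. Then (3.11) gives
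$$n^{1/2}e(n)\ge c\min\{\gamma d^4n^{-1/2},\,w\}^{1/3}.\tag{3.12}$$

Suppose now that $Z_n^*\Rightarrow B$. Apply (3.10) with $q=p+xn^{-1/2}$ and use (3.3). It follows that $n^{1/2}(H_n(p)-p)$ converges to a centered normal law. Its variance is bounded, since one observation changes $H_n(p)$ by at most $1/n$. Tightness then bounds its mean, so it is uniformly integrable. Thus $n^{1/2}e(n)\to0$, and (3.12) gives $\gamma d^4=o(n^{1/2})$. □

## 4. Complements

**Uniform confidence bands.** Let $k_\alpha$ be the $1-\alpha$ quantile of $\sup_{[a,b]}|B|$. Under Theorem 3.1(i), the band
$$V_n(p)\pm k_\alpha n^{-1/2}v_n(p),\qquad a\le p\le b,$$
has asymptotic coverage $1-\alpha$. It is built from nested, robust regions. Without elliptical symmetry, Corollary 2.1(ii) shows that the bridge can understate the variance of the halfspace scale curve.

**Optimality for $t$ distributions.** Every nonnegative estimator $\widehat V$ satisfies
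$$n^{1/2}v(p)^{-1}(\widehat V(p)-V(p))\ge-n^{1/2}g(p).$$
A bridge limit therefore requires $n\gamma^2\to\infty$. For $t$ distributions with fixed degrees of freedom, this means $d^2=o(n)$. The trimmed projection scale curve thus has the bridge limit in the largest range possible for any nonnegative estimator.

**Open issues.** For the median and MAD we have proved sufficiency only, with a logarithmic loss relative to (3.7). A logarithmic gap also remains in Theorem 3.2. In growing dimension, Conditions S have been verified here only for projection depth. The results of Section 3 make no claim about halfspace, simplicial or Mahalanobis depth, or about non-elliptical distributions.
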